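# Consistent Choice from Protocols: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Schollmeyer, Augustin and Rodemann (2025) proved that choice sets can be recovered from observed act–consequence pairs if the choice criterion is antisymmetric and uniformly continuous with respect to a utility class whose level sets have finite VC dimension. We replace this sufficient condition by exact ones, with converses that apply to all measurable estimators. (I) If the model admits small discrete contaminations, all such criteria can be handled if and only if the utility class is Glivenko–Cantelli for every law in the model. The same condition characterizes consistent testing with finite-sample level. (II) For a single strict-dominance or regret rule, in a model admitting all discrete contaminations, the regularized plug-in rule is consistent whenever any rule is. (III) For separable models containing a segment of mixtures, all criteria can be handled if and only if the laws can be estimated with observable, vanishing error bounds. For square-integrable densities this amounts to total boundedness, which is strictly weaker than the Glivenko–Cantelli property.

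## 1. Introduction

In an *empirical decision problem (EDP)*, an agent knows neither the states of the world nor the laws of the consequences. The agent has only a *protocol*, which records the consequences of past actions. We ask when the acts selected by a choice function can eventually be identified from a growing protocol. The following example will accompany us.

**Example 1.** A clinic rates every treated case by two scores, one for benefit and one for tolerability. It does not want to fix a trade-off between them, so it considers all increasing utilities with values in $[0,1]$. A treatment is retained if its worst-case loss in expected utility against any competitor is below $0.1$. Can the clinic learn from its records which treatments to retain?

### 1.1 Motivation and Background

EDPs were introduced by Jansen et al. (2025). Their Theorem 1 starts from a bounded class $\mathcal F$ of utilities and a criterion that is uniformly continuous in the pseudometric induced by $\mathcal F$. Suppose that the criterion is antisymmetric and that the upper level sets of $\mathcal F$ have finite VC dimension. Then a plug-in rule, regularized at scale $z^{-1/4}$ for protocol size $z$, almost surely returns the true choice sets from some point on.

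The VC condition excludes Example 1, since the upper sets of the plane shatter every finite antichain. The theorem also leaves open what happens when the condition fails. The failure of one estimator does not settle this, because other estimators may succeed where empirical means do not converge uniformly.

### 1.2 Related Work

Three lines of work are close to ours. The first concerns decisions that are wrong only finitely often. Following Cover (1973), Dembo and Peres (1994) showed that disjoint weakly $F_\sigma$ hypotheses can be distinguished in this sense, with a converse for $p$-integrable densities, $p>1$. Boeken et al. (2026) obtain a converse for tests using finite-precision measurements. General existence criteria in terms of finite-sample statistics are due to Le Cam and Schwartz (1960), Ermakov (2017) and, for power-one tests, Ramdas (2026). These results do not identify the utility classes for which choice is possible. Our Theorem 3 uses the enumeration idea of Cover and of Dembo and Peres, and its topological condition is modeled on the piecewise continuity of Jayne and Rogers (1982).

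The second line concerns uniform laws of large numbers. Talagrand (1987) characterized the Glivenko–Cantelli property, and van Handel (2013) characterized its universal version. Observable error bounds based on Rademacher averages go back to Koltchinskii (2001) and Bartlett and Mendelson (2002). Sufficiency in our Theorem 1 combines these bounds with a suggestion of Jansen et al., namely to avoid antisymmetry by regularizing both inequalities of the criterion.

The third line concerns one-sided inference. Donoho (1988) and Devroye and Lugosi (2002) derive impossibility results from perturbations that a sample cannot detect. Manole and Ramdas (2023) exploit the monotonicity of convex plug-in functionals. We use both ideas. For stochastic dominance in particular, finite-sample tests have recently been given by Bugni et al. (2026) and Arnold et al. (2026).

### 1.3 Contribution and Outline

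We determine when *every* uniformly continuous, measurable criterion has a consistent approximator.

| Model for the consequence laws | Necessary and sufficient condition | Result |
|---|---|---|
| Any model admitting small discrete contaminations | $\mathcal F$ is Glivenko–Cantelli for every law in it | Theorem 1 |
| Any separable model containing a nontrivial segment | Estimation with observable error bounds is possible | Theorem 3 |
| All densities with respect to $\lambda$, for countable $\mathcal F$ | $\mathcal F$ is Glivenko–Cantelli for $\lambda$ | Corollary 1 |
| All square-integrable densities with respect to $\lambda$ | $\mathcal F$ is totally bounded in $L^2(\lambda)$ | Corollary 1 |

Theorem 2 gives an exact condition for individual dominance and regret rules. To our knowledge these characterizations are new. The main work lies in the converses, especially Lemma 2, which turns a persistent bias of the plug-in estimator into a failure of every estimator.

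Section 2 fixes the setting, Sections 3 to 5 state the results, and Section 6 concludes. The proofs are in the Appendix.

## 2. Empirical Decision Problems with a Statistical Model

### 2.1 Protocols and Utility Classes

Consequences lie in a standard Borel space $C$. A *model* is a nonempty set $\mathcal P$ of probability laws on $C$. Each action description $a_i$, $i\le n$, generates an i.i.d. sequence with unknown law $P_i\in\mathcal P$. The protocol contains the first $z_i$ terms of this sequence, and $\underline z=\min_i z_i$. Different sequences may be dependent unless we say otherwise.

We write $Pf=\int f\,dP$, $P^z$ for the product law, and $\hat P_z$ for the empirical law of $z$ draws from $P$. Total variation is $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Let $\mathcal F$ be a nonempty class of Borel functions $C\to[0,1]$. Every uniformly bounded class can be rescaled to this range. Put
$$\Delta(P,Q)=\sup_{f\in\mathcal F}(Pf-Qf),\qquad \mathfrak d(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|\le\|P-Q\|.$$

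Below, *measurable* means universally measurable, a property preserved by composition and partial integration. We make one standing assumption.

**Assumption 1.** For every finite signed measure $\mu$ and every $k$, the following map on $\mathbb R\times\mathbb R^k\times C^k$ is measurable:
$$(r,w,x)\mapsto\sup_{f\in\mathcal F}\Big(r\,\mu f+\sum_{l\le k}w_lf(x_l)\Big).$$

This holds for countable classes and for image admissible Suslin classes (Dudley, 1999). It also holds if one countable subclass is dense in $L^1(P)$ for every law $P$, as for the increasing utilities on $\mathbb R^d$.

By convexity, $\mathbb E\,\mathfrak d(\hat P_z,P)$ decreases to a limit $\kappa(P)$. The class $\mathcal F$ is *Glivenko–Cantelli for $P$*, or *$P$-GC*, if $\kappa(P)=0$. This is equivalent to $\mathfrak d(\hat P_z,P)\to0$ almost surely.

### 2.2 Criteria and Consistency

A *criterion* is a pair $cr=(cr_1,cr_2)$ of real functions of two laws. For $i\in M\subseteq\{1,\dots,n\}$ it defines a choice function by
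$$i\notin ch(M)\iff\exists j\in M\setminus\{i\}:\quad cr_1(P_i,P_j)>0,\quad cr_2(P_i,P_j)\ge0.$$
We call it *regular* if it is uniformly continuous with respect to $\mathfrak d$ and its value at empirical laws is a measurable function of the data. For example, $cr(P,Q)=(\Delta(Q,P),-\Delta(P,Q))$ is regular. Its choice function $ch_{\mathcal F}$ selects the acts that are undominated in expected utility.

**Definition 1.** An *empirical choice function (ECF)* assigns to each $M$ a subset of $M$, depending measurably on the observations for the actions in $M$.

- It is a *consistent approximator* of $ch$ on $\mathcal P$ if, for all $P_1,\dots,P_n\in\mathcal P$, it almost surely equals $ch$ whenever $\underline z$ is large enough.
- It is *weakly consistent* if, for all such laws and independent sequences, its error probability tends to zero as $z_1=\dots=z_n\to\infty$.

The pair $(\mathcal F,\mathcal P)$ is *learnable* if, for every $n$, every regular criterion has a consistent approximator on $\mathcal P$.

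**Definition 2.** A *certified estimator* on $\mathcal P$ computes from $z$ i.i.d. observations a law $\tilde P_z$ and a measurable radius $\hat r_z$. For every $P\in\mathcal P$ we require that, almost surely,
$$\hat r_z\to0\qquad\text{and}\qquad\mathfrak d(\tilde P_z,P)\le\hat r_z\ \text{ for all large }z.$$
Here $\tilde P_z$ is either the empirical law or a measurable function of the data with finitely many values.

For a regular criterion, let $\delta(r)$ be the supremal change in $cr_1$ or $cr_2$ when each argument moves by at most $r$ in $\mathfrak d$. Apply a certified estimator to the observations for each $a_i$, obtaining $(\tilde P_i,\hat r_i)$. Put $\omega_{ij}=\delta(\max\{\hat r_i,\hat r_j\})$. We discard $i$ from $M$ if some $j\in M\setminus\{i\}$ satisfies
$$cr_1(\tilde P_i,\tilde P_j)>\omega_{ij}\qquad\text{and}\qquad cr_2(\tilde P_i,\tilde P_j)\ge-\omega_{ij}.\tag{1}$$

**Lemma 1.** *If $\mathcal P$ has a certified estimator, then (1) is a consistent approximator for every regular criterion.*

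*Proof.* See Appendix. □

## 3. Statistical Estimation and Testing in Contaminable Models

**Definition 3.** A model $\mathcal P$ is *contaminable* if for every $P\in\mathcal P$ there is $\gamma\in(0,1]$ such that $(1-t)P+tD\in\mathcal P$ for all $t\in[0,\gamma]$ and all countably supported laws $D$. It is *fully contaminable* if $\gamma=1$ is always allowed.

The model of all laws, used by Jansen et al., is fully contaminable. A much smaller contaminable model consists of the discrete contaminations of a single law with weight below a fixed positive bound.

One simple family of criteria turns out to be as hard as all the others. For a law $P$ and $\varepsilon>0$, the *target rule* $ch_{P,\varepsilon}$ is defined by
$$cr_1(P_i,P_j)=\mathfrak d(P_i,P)-\mathfrak d(P_j,P),\qquad cr_2=cr_1-\varepsilon.$$
It discards an act if a competitor is closer to the target $P$ by at least $\varepsilon$. This criterion is Lipschitz and regular. It is also antisymmetric in the sense of Jansen et al., since $cr_1(P_i,P_j)\ge0$ and $cr_2(P_j,P_i)\ge0$ never hold together.

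**Theorem 1.** *For a contaminable model $\mathcal P$, the following are equivalent.*

*(a) $\mathcal F$ is $P$-GC for every $P\in\mathcal P$.*

*(b) $(\mathcal F,\mathcal P)$ is learnable.*

*(c) For two actions, every target rule $ch_{P,\varepsilon}$ with $P\in\mathcal P$ has a weakly consistent approximator on $\mathcal P$.*

*(d) For every regular criterion, every $i\in M$ and every $\alpha\in(0,1)$, there is a test of $H_0:i\notin ch(M)$ that has level $\alpha$ at every protocol size and whose power tends to one under*
$$H_1^*:\quad\min\{cr_1(P_i,P_j),cr_2(P_i,P_j)\}<0\quad\text{for all }j\in M\setminus\{i\}.$$

*Condition (a) implies (b), (c) and (d) in every model. For (b), one can use rule (1) with the empirical laws and*
$$\hat r_z=2\hat R_z+3\sqrt{\frac{\log z}{z}},\qquad\hat R_z=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1z\sum_{k\le z}\sigma_kf(x_k)\Big|,\tag{2}$$
*where $x_1,\dots,x_z$ are the observations and the $\sigma_k$ are independent fair signs. For (d), the level can be guaranteed simultaneously over all protocol sizes.*

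*Proof.* See Appendix. □

**Remark 1.** If the upper level sets of $\mathcal F$ have VC dimension at most $d\ge1$, then $\hat R_z=O(\sqrt{d/z})$ for every sample. This follows by writing $f=\int_0^1\mathbf 1\{f\ge t\}\,dt$ and applying the usual VC bound. Theorem 1 therefore recovers the consistent approximability proved by Jansen et al., with radius $O(\sqrt{\log z/z})$ in place of $z^{-1/4}$. On the model of all laws, the exact condition is that $\mathcal F$ be *universally* GC. Examples with infinite VC dimension include all $[0,1]$-valued utilities on $\mathbb N$ and all $[0,1]$-valued 1-Lipschitz utilities on $\mathbb R^d$.

The proof that (c) implies (a) uses instances with $cr_2=0$, the case for which regularization was introduced. For countable classes on the model of all laws, excluding such instances does not help.

**Proposition 1.** *Let $\mathcal F$ be countable and not universally GC. Then there are $c>0$ and a functional $V$, 1-Lipschitz in $\mathfrak d$, with the following property. Maximizing $V$ is given by a regular criterion, and it has no weakly consistent approximator even on the pairs with $|V(P_1)-V(P_2)|\ge c$.*

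*Proof.* See Appendix. □

## 4. Statistical Estimation of a Single Choice Function

If $(\mathcal F,\mathcal P)$ is not learnable, particular choice functions may still have consistent approximators. We settle this for two families. Fix $\varepsilon\in\mathbb R$.

- The *strict-dominance rule* discards $i$ if and only if $\Delta(P_i,P_j)<\varepsilon$ for some competitor $j$. For $\varepsilon=0$ this is the analogue, for sets of utilities, of maximality in the sense of Walley (1991).
- The *regret rule* retains $i$ if and only if $\Delta(P_j,P_i)<\varepsilon$ for all competitors $j$. This is the rule of Example 1.

For independent samples, $\mathbb E\Delta(\hat P_z,\hat Q_z)$ decreases to a limit $\Delta_\infty(P,Q)\ge\Delta(P,Q)$. The *regularized plug-in rule* uses the first $z=\underline z$ observations for each action, and replaces each condition $\Delta(P,Q)<\varepsilon$ by
$$\Delta(\hat P_z,\hat Q_z)<\varepsilon-z^{-1/4}.\tag{3}$$

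**Theorem 2.** *Let $\mathcal P$ be fully contaminable, and let the sequences for different actions be independent. For either rule and any $\varepsilon$, the following are equivalent.*

*(a) Some ECF is weakly consistent on $\mathcal P$ for two actions.*

*(b) For all $P,Q\in\mathcal P$, $\Delta(P,Q)<\varepsilon$ implies $\Delta_\infty(P,Q)<\varepsilon$.*

*(c) The regularized plug-in rule is a consistent approximator on $\mathcal P$ for any number of actions.*

*Proof.* See Appendix. □

Thus no bias correction or smoothing can restore consistency on $\mathcal P$ when (3) fails. Condition (b) is weaker than the GC property. For instance, it holds if $\mathcal F$ is the union of a finite class and an arbitrary countable class with values in $[0,\eta]$, where $\eta<\varepsilon$.

**Example 2.** We return to the clinic. The increasing utilities on $\mathbb R^2$ are GC for every law with a Lebesgue density (see Steele, 1978). Every class is GC for discrete laws, and the property is preserved by finite mixtures. By Theorem 1, the clinic can learn its choice set if the score laws are mixtures of absolutely continuous and discrete laws.

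Now let $P=Q$ be uniform on a line segment of negative slope. Then $\Delta(P,Q)=0$. Two samples almost surely form disjoint parts of an antichain, so $\Delta_\infty(P,Q)=1$. By Theorem 2, no ECF is consistent on a model containing $P$ and all its discrete contaminations.

**Remark 2.** The strict inequality matters. For countable $\mathcal F=\{f_1,f_2,\dots\}$, the condition $\Delta(P,Q)\le\varepsilon$ reads $\sup_k(Pf_k-Qf_k-\varepsilon)/k\le0$. This supremum is Lipschitz for the universally GC class $\{f_k/k\}$, so Theorem 1 applies to it. In the same way, $ch_{\mathcal F}$ always has a consistent approximator when $\mathcal F$ is countable, in line with Dembo and Peres (1994). For uncountable classes this can fail, even for first-order stochastic dominance (Appendix A3).

## 5. Statistical Estimation in Separable Models

Models defined by densities are usually not contaminable, and estimators other than the empirical law can then help. We describe exactly how far they can go.

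A *sampling topology* on $\mathcal P$ is the topology generated by countably many maps $\theta_k(P)=P^{m_k}\varphi_k$, where each $\varphi_k:C^{m_k}\to[0,1]$ is measurable.

**Theorem 3.** *Suppose that $\mathcal P$ is $\mathfrak d$-separable and contains all mixtures of two laws $R_0,R_1$ with $\mathfrak d(R_0,R_1)>0$. The following are equivalent.*

*(a) $(\mathcal F,\mathcal P)$ is learnable.*

*(b) For two actions, every regular Lipschitz criterion has a weakly consistent approximator on $\mathcal P$.*

*(c) There are a sampling topology $\tau$ and $\tau$-closed sets $E_1,E_2,\dots$ covering $\mathcal P$ such that, within each $E_l$, convergence in $\tau$ implies convergence in $\mathfrak d$.*

*(d) $\mathcal P$ has a certified estimator.*

*The implications (c) ⇒ (d) ⇒ (a) ⇒ (b) hold in every model.*

*Proof.* See Appendix. □

So if each criterion can be handled by some method of its own, then all can be handled by rule (1) with one common estimator. For density models, condition (c) becomes explicit.

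**Corollary 1.** *Let $\lambda$ be a probability law on $C$.*

*(i) For countable $\mathcal F$, the model of all $P\ll\lambda$ is learnable if and only if $\mathcal F$ is $\lambda$-GC.*

*(ii) The model of all $P\ll\lambda$ with $dP/d\lambda\in L^2(\lambda)$ is learnable if and only if $\mathcal F$ is totally bounded in $L^2(\lambda)$.*

*Proof.* See Appendix. □

**Example 3.** Let $\mathcal F=\{\mathbf 1_{A_k}:k\ge1\}$, where the $A_k$ are independent under $\lambda$ and $\lambda(A_k)=1/\log(k+2)$. This class is totally bounded. Since $\sum_k\lambda(A_k)^z=\infty$, almost every sample lies entirely in infinitely many $A_k$. Hence $\mathfrak d(\hat\lambda_z,\lambda)=1$ almost surely for every $z$.

Every regular criterion nevertheless has a consistent approximator on the square-integrable densities, and no bound on their norm need be known. On the model of all densities this is false.

## 6. Summary, Discussion, and Future Research

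### 6.1 Summary

On the model of all laws, the exact replacement for finite VC dimension is the universal Glivenko–Cantelli property, for both estimation and testing. The same holds law by law in every contaminable model. For individual strict-dominance and regret rules in fully contaminable models, the regularized plug-in rule succeeds whenever any rule does. In separable models containing a nontrivial segment, learnability is equivalent to certified estimation.

### 6.2 Discussion and Future Research

Our results concern existence, and we make no claim that the suprema in (2) or the estimator of Theorem 3 can be computed efficiently. Two questions remain open here. We do not know whether certified estimation is necessary in models covered by neither Theorem 1 nor Theorem 3. We also have no analogue of Theorem 2 for $ch_{\mathcal F}$ with arbitrary uncountable $\mathcal F$.

## Appendix

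### A1. Three Standard Tools

**Bounded differences.** Suppose that a function of $N$ independent variables changes by at most $c$ when one variable changes. Then its variance is at most $Nc^2$. Each one-sided deviation of size $u$ from its mean has probability at most $\exp(-2u^2/(Nc^2))$ (Boucheron et al., 2013).

**Averaging.** Let $g$ be a bounded convex function of a law, measurable in the arguments below. Let $D$ be a measure of mass $1-r$, let $X_k$ be i.i.d. from $P$, and let $w_1,\dots,w_N\ge0$ sum to $r$. Averaging over permutations of the weights gives
$$\mathbb E\,g\Big(D+\sum_{k\le N}w_k\delta_{X_k}\Big)\ge\mathbb E\,g(D+r\hat P_N).\tag{4}$$
Taking one weight equal to zero and the others equal shows that the right side is nonincreasing in $N$. The same argument applies to tuples of laws.

**Collisions.** Let $K$ be a Markov kernel with $\int K(x,\cdot)\,dP(x)=P$, for instance $K(x,\cdot)=\delta_x$. Let $\nu$ have mass $1-t$, and put $Q=\nu+\frac tN\sum_{k\le N}K(X_k,\cdot)$. Then, for measurable $\psi:C^z\to[0,1]$,
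$$|\mathbb E\,Q^z\psi-(\nu+tP)^z\psi|\le z^2/N.\tag{5}$$
Indeed, $z$ draws from $Q$ can be coupled to equal i.i.d. draws from $\nu+tP$ unless two of them select the same index $k$. For $n$ independent coordinates the bound is $nz^2/N$.

### A2. Proofs of the Results

#### Proof of Lemma 1

Almost surely, $\omega_{ij}\to0$, and eventually both estimated components of the criterion are within $\omega_{ij}$ of their true values. If $cr_1(P_i,P_j)\le0$, the first inequality in (1) then fails. If $cr_1(P_i,P_j)>0$, it holds once $2\omega_{ij}<cr_1(P_i,P_j)$.

Likewise, the second inequality eventually holds if $cr_2(P_i,P_j)\ge0$ and eventually fails otherwise. There are finitely many pairs, so the rule is eventually correct. It is measurable because the criterion is regular and $\delta$ is monotone. □

#### The main lemma

Let $g$ be a convex function of $n$-tuples $\mathbf P=(P_1,\dots,P_n)$ of laws, with
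$$|g(\mathbf P)-g(\mathbf Q)|\le\max_i\|P_i-Q_i\|.$$
Assume that $g(\mathbf D+r\mathbf P)$ is jointly measurable in $r$ and in the atoms and weights of a finitely supported tuple $\mathbf D$. Put $g_\infty(\mathbf P)=\lim_N\mathbb E\,g(\hat{\mathbf P}_N)$, using independent samples in the different coordinates. Write $\mathbf Q^z=\bigotimes_iQ_i^z$.

**Lemma 2.** *Suppose that $g(\mathbf P)<0\le g_\infty(\mathbf P)$. Then there are no measurable $[0,1]$-valued functions $\psi_z$ such that*
$$\mathbf Q^z\psi_z\longrightarrow\mathbf 1\{g(\mathbf Q)\ge0\}\tag{6}$$
*for all $\mathbf Q=(1-t)\mathbf P+t\mathbf D$, where $t\in[0,1]$ and $\mathbf D$ is a tuple of countably supported laws.*

*Proof.* We repeatedly replace a portion of $\mathbf P$ by a large empirical sample. The value of $g$ stays negative at every finite stage, but reaches zero in the limit with probability at least $1/2$.

*Step 1: states.* A state is a pair $s=(\mathbf D,r)$, where $r\in(0,1]$ and each $D_i$ is a finitely supported measure of mass $1-r$. Define
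$$g(s)=g(\mathbf D+r\mathbf P),\qquad h(s)=\lim_{m\to\infty}\mathbb E\,g(\mathbf D+r\hat{\mathbf P}_m).$$
The limit is monotone by (4), and the Lipschitz bound gives
$$|h(s)-g(s)|\le r.\tag{7}$$

Suppose that $g(s)<0$. Put $t(s)=\frac12\min\{r,|g(s)|\}$, draw a fresh sample of size $N$, and move to
$$s'=\big(\mathbf D+t(s)\hat{\mathbf P}_N,\ r-t(s)\big).$$
This is a state, and $g(s')\le g(s)+t(s)<0$.

With a further independent empirical tuple $\hat{\mathbf P}'_m$, inequality (4) gives
$$\mathbb E\,g\big(\mathbf D+t(s)\hat{\mathbf P}_N+(r-t(s))\hat{\mathbf P}'_m\big)\ge\mathbb E\,g(\mathbf D+r\hat{\mathbf P}_{N+m})\ge h(s).$$
As $m\to\infty$, the left side tends to $\mathbb E\,h(s')$. Moreover, changing one of the $N$ sampled tuples changes $h(s')$ by at most $1/N$. Hence
$$\mathbb E\,h(s')\ge h(s),\qquad\operatorname{Var}h(s')\le1/N.\tag{8}$$

*Step 2: keeping $h$ nonnegative.* From an initial state $s_0$, make successive moves with deterministic sample sizes $N_1,N_2,\dots$. This gives random states $s_j=(\mathbf D_j,r_j)$. Let $A$ be the event that $h(s_j)\ge0$ for all $j$. We distinguish two cases.

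If some state satisfies $g<0<h$, take it as $s_0$ and put $\eta=h(s_0)$. Require $N_j\ge2\cdot8^j/\eta^2$. By (8) and Chebyshev's inequality,
$$\Pr\big(h(s_j)<h(s_{j-1})-2^{-j}\eta\big)\le2^{-j-1}.$$
Summing over $j\ge1$ gives $\Pr(A)\ge1/2$.

Otherwise, every state with $g<0$ has $h\le0$. Take $s_0=(\mathbf 0,1)$. Then $h(s_j)\le0$ for all $j$, whereas (8) gives $\mathbb E\,h(s_j)\ge g_\infty(\mathbf P)\ge0$. Thus $h(s_j)=0$ almost surely, and $\Pr(A)=1$.

*Step 3: the limit.* We have $\sum_jt(s_j)\le1$. So $\mathbf Q_j=\mathbf D_j+r_j\mathbf P$ converges in total variation to a tuple $\mathbf Q_\infty$ of the form allowed in the lemma. On $A$, (7) yields
$$|g(s_j)|\le h(s_j)-g(s_j)\le r_j.$$
Therefore $|g(s_j)|=2t(s_j)\to0$, and $g(\mathbf Q_\infty)=0$ on $A$.

*Step 4: hiding the moves.* Suppose that (6) holds. We choose $z_0,N_1,z_1,N_2,\dots$ in this order.

Once $N_1,\dots,N_j$ are fixed, so is the distribution of $\mathbf Q_j$. Since $g(\mathbf Q_j)<0$ always, dominated convergence provides $z_j$, larger than its predecessors, with
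$$\mathbb E\,\mathbf Q_j^{z_j}\psi_{z_j}\le1/8.$$
Then choose $N_{j+1}\ge2^{j+4}nz_j^2$, also respecting the requirement of Step 2.

For $l\ge j$, apply (5) conditionally on $s_l$. This gives
$$\big|\mathbb E\,\mathbf Q_{l+1}^{z_j}\psi_{z_j}-\mathbb E\,\mathbf Q_l^{z_j}\psi_{z_j}\big|\le nz_j^2/N_{l+1}\le2^{-l-4}.$$
Summing over $l\ge j$ and using convergence in total variation, we obtain $\mathbb E\,\mathbf Q_\infty^{z_j}\psi_{z_j}\le1/4$ for every $j$. But (6), Step 3 and Fatou's lemma show that the lower limit of these expectations is at least $\Pr(A)\ge1/2$. This is a contradiction. □

#### Proof of Theorem 1

**(a) ⇒ (b).** The symmetrization inequalities (van der Vaart and Wellner, 1996, Lemmas 2.3.1 and 2.3.6) give
$$\mathbb E\,\mathfrak d(\hat P_z,P)\le2\,\mathbb E\hat R_z,\qquad\mathbb E\hat R_z\le2\,\mathbb E\,\mathfrak d(\hat P_z,P)+z^{-1/2}.\tag{9}$$
Both $\mathfrak d(\hat P_z,P)$ and $\hat R_z$ have differences bounded by $1/z$. Hence, for every law $P$ and every $u\ge0$,
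$$\Pr\big(\mathfrak d(\hat P_z,P)>2\hat R_z+3u\big)\le2e^{-2zu^2}.\tag{10}$$
Take $u=\sqrt{\log z/z}$. By Borel–Cantelli, the radius (2) is eventually valid, and eventually $\hat R_z\le\mathbb E\hat R_z+u$. Under (a), inequality (9) then gives $\hat r_z\to0$ almost surely. Lemma 1 applies.

**(b) ⇒ (c).** Target rules are regular.

**(c) ⇒ (a).** Suppose that $\kappa=\kappa(P)>0$ for some $P\in\mathcal P$, and take $\gamma$ from Definition 3. The function $g(Q)=\mathfrak d(Q,P)-\kappa$ satisfies the assumptions of Lemma 2 with $n=1$, and $g(P)<0=g_\infty(P)$.

Let $Q$ be a discrete contamination of $P$ of any weight. The laws
$$P_1=(1-\gamma)P+\gamma Q,\qquad P_2=P$$
belong to $\mathcal P$. Since $\mathfrak d(P_1,P)=\gamma\,\mathfrak d(Q,P)$, the rule $ch_{P,\gamma\kappa}$ discards the first action exactly when $g(Q)\ge0$.

From $z$ observations of $Q$ we can simulate independent samples of size $z$ from $P_1$ and $P_2$. Let $\psi_z$ be the probability, over this simulation, that a weakly consistent ECF discards the first action. These functions satisfy (6), contradicting Lemma 2.

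**(a) ⇒ (d).** Form $\omega_{ij}$ from the radii $2\hat R_z+3u_z$, where
$$u_z^2=\frac{\log(4z(z+1)/\alpha)}{2z}.$$
By (10), the radius of a given action is valid for all $z$ simultaneously with probability at least $1-\alpha/2$. Reject $H_0$ if, at the empirical laws,
$$\min\{cr_1,cr_2\}<-\omega_{ij}\quad\text{for all }j\in M\setminus\{i\}.$$

Under $H_0$, there is a fixed competitor $j$ for which both true components are nonnegative. If the radii of $i$ and $j$ are valid, we do not reject. So the probability of ever rejecting is at most $\alpha$.

Under (a), the estimated components converge almost surely to the true ones, and $\omega_{ij}\to0$. The test therefore eventually rejects under $H_1^*$.

**(d) ⇒ (a).** Let $P$, $\kappa>0$ and $\gamma$ be as above, and use $ch_{P,\gamma\kappa/2}$ with $i=1$ and $M=\{1,2\}$. The pair $(P,P)$ belongs to $H_1^*$.

By bounded differences, $\mathfrak d(\hat P_N,P)\to\kappa$ in probability. So the random pair $((1-\gamma)P+\gamma\hat P_N,P)$ belongs to $H_0$ with probability tending to one. Fix the protocol size and let $N\to\infty$ in (5). It follows that every level-$\alpha$ test has power at most $\alpha$ at $(P,P)$, at every protocol size. □

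#### Proof of Proposition 1

Fix $\eta\in(0,1/2)$. For $S\subseteq\mathbb N$, let $\Lambda_S$ be the law on $\{0,1\}^{\mathbb N}$ whose coordinates are independent, with mean $1-\eta$ on $S$ and mean $\eta$ elsewhere.

**Lemma 3.** *No measurable $[0,1]$-valued functions $\psi_z$ satisfy $\Lambda_S^z\psi_z\to\mathbf 1\{S\text{ is infinite}\}$ for all $S$.*

*Proof.* We use the classical second-moment bound for mixtures. Consider $z$ observations of a finite block $B$ of coordinates, all with mean $\eta$. Raise the mean of one uniformly chosen coordinate to $1-\eta$.

The resulting likelihood ratio is an average of $|B|$ independent variables with mean one and second moment $\rho^z$, where $\rho=(1-\eta)^2/\eta+\eta^2/(1-\eta)>1$. The change in total variation is therefore at most $\sqrt{\rho^z/|B|}$.

Suppose that the $\psi_z$ exist. Choose increasing $z_j$ and disjoint finite blocks $B_j$, $j\ge1$, recursively. First pick $z_j$ such that $\Lambda_S^{z_j}\psi_{z_j}\le1/4$ for all $S\subseteq B_1\cup\dots\cup B_{j-1}$. Then pick $B_j$ with $\sqrt{\rho^{z_j}/|B_j|}\le2^{-j-2}$.

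Let $S$ contain one independently and uniformly chosen element of each block. The blocks are independent under the resulting mixture, so
$$\mathbb E\,\Lambda_S^{z_j}\psi_{z_j}\le\frac14+\sum_{l\ge j}2^{-l-2}\le\frac12.$$
Since $S$ is always infinite, dominated convergence forces the left side to tend to one. This is a contradiction. □

We now use Theorem 1.3 of van Handel (2013). It implies that a countable, uniformly bounded class on a standard Borel space which is not universally GC contains a sequence $(f_k)$ with the following property. There are $a<b$ such that, for every $\omega\in\{0,1\}^{\mathbb N}$, some $x\in C$ satisfies
$$f_k(x)<a\ \text{ whenever }\omega_k=0,\qquad f_k(x)>b\ \text{ whenever }\omega_k=1.$$
The set of these pairs $(\omega,x)$ is Borel. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), we can select $x=x(\omega)$ measurably.

Choose $\eta$ with $a+\eta<(1-\eta)b$, and let $P_S$ be the image of $\Lambda_S$ under this selection. Put $V(P)=\limsup_kPf_k$. This functional is 1-Lipschitz, and the criterion $cr_1(P,Q)=cr_2(P,Q)=V(Q)-V(P)$ is regular. Moreover,
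$$V(P_S)\le a+\eta\ \text{ for finite }S,\qquad V(P_S)\ge(1-\eta)b\ \text{ for infinite }S.$$

By continuity, some mixture $Q$ of $P_\emptyset$ and $P_{\mathbb N}$ has $V(Q)$ equal to the midpoint of these two bounds. Let $c$ be half their difference. An ECF that is weakly consistent on all pairs $(P_S,Q)$ would, after simulating the sample from $Q$, contradict Lemma 3. □

#### Proof of Theorem 2

**(a) ⇒ (b).** For two actions, either rule reveals whether $\Delta(P_1,P_2)\ge\varepsilon$. The strict-dominance rule retains the first action exactly in this case, and the regret rule discards the second action exactly in this case.

The function $g=(\Delta-\varepsilon)/2$ is convex and satisfies the Lipschitz and measurability requirements of Lemma 2. If (b) fails at $(P,Q)$, then $g(P,Q)<0\le g_\infty(P,Q)$. All the contaminated pairs in that lemma lie in $\mathcal P^2$. A weakly consistent ECF would thus give functions satisfying (6), which is impossible.

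**(b) ⇒ (c).** Put $\Delta_z=\mathbb E\Delta(\hat P_z,\hat Q_z)$. Bounded differences give
$$\Pr\big(|\Delta(\hat P_z,\hat Q_z)-\Delta_z|>z^{-1/4}\big)\le2e^{-\sqrt z}.$$
Almost surely, such a deviation occurs only finitely often.

If $\Delta(P,Q)\ge\varepsilon$, then $\Delta_z\ge\varepsilon$ for every $z$, so (3) eventually fails. If $\Delta(P,Q)<\varepsilon$, then $\Delta_z\to\Delta_\infty(P,Q)<\varepsilon$, so (3) eventually holds. Apply this to the finitely many ordered pairs of actions.

**(c) ⇒ (a).** This is immediate. □

#### Proof of Theorem 3

Lemma 1 gives (d) ⇒ (a), and (a) ⇒ (b) is immediate.

**(b) ⇒ (c).** We construct a criterion in which the second act encodes a guess about the first. Let $(P^{(k)})$ be $\mathfrak d$-dense in $\mathcal P$, and put
$$\iota(P)=\big(\mathfrak d(P,P^{(k)})\big)_k\in[0,1]^{\mathbb N}.$$
By the triangle inequality and density, laws $P_m,P\in\mathcal P$ satisfy $\iota(P_m)\to\iota(P)$ coordinatewise if and only if $\mathfrak d(P_m,P)\to0$.

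Let $p:[0,1]\to[0,1]^{\mathbb N}$ be a continuous surjection, which exists by the Hahn–Mazurkiewicz theorem. Put $R_q=(1-q)R_0+qR_1$ and
$$\Gamma=\{(P,q)\in\mathcal P\times[0,1]:\iota(P)=p(q)\}.$$
This set is closed when $\mathcal P$ carries the pseudometric $\mathfrak d$. Define
$$cr_1\equiv1,\qquad cr_2(P,Q)=-\inf_{(P',q)\in\Gamma}\max\{\mathfrak d(P,P'),\mathfrak d(Q,R_q)\}.$$
The criterion is Lipschitz. It is regular because the infimum may be restricted to a countable dense subset of $\Gamma$. Since $\mathfrak d(R_q,R_{q'})=|q-q'|\,\mathfrak d(R_0,R_1)$, it discards $P\in\mathcal P$ in favor of $R_q$ exactly when $(P,q)\in\Gamma$.

By (b), there are measurable indicators $\psi_z$ with
$$\beta_z(P,q):=(P^z\otimes R_q^z)\psi_z\longrightarrow\mathbf 1_\Gamma(P,q).$$
For $e\in\{0,1\}^z$, let $\varphi_{z,e}(x)$ be the integral of $\psi_z(x,\cdot)$ with respect to $\bigotimes_{k\le z}R_{e_k}$. With $|e|=\sum_ke_k$,
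$$\beta_z(P,q)=\sum_eq^{|e|}(1-q)^{z-|e|}\,P^z\varphi_{z,e}.$$

Let $\tau$ be the sampling topology generated by the countably many $\varphi_{z,e}$. Each $\beta_z$ is continuous on $(\mathcal P,\tau)\times[0,1]$. The sets
$$\Gamma_l=\{(P,q):\beta_z(P,q)\ge1/2\text{ for all }z\ge l\}$$
are therefore closed in this space, and their union is $\Gamma$.

Let $E_l$ be the projection of $\Gamma_l$ onto $\mathcal P$. It is $\tau$-closed because $[0,1]$ is compact. These projections cover $\mathcal P$ because $p$ is surjective.

Suppose that $P_m\to P$ in $\tau$ within $E_l$, and choose $q_m$ with $(P_m,q_m)\in\Gamma_l$. Every subsequence has a further subsequence along which $q_m$ converges to some $q$. Then $(P,q)\in\Gamma_l$, and along that subsequence
$$\iota(P_m)=p(q_m)\longrightarrow p(q)=\iota(P).$$
Hence $\mathfrak d(P_m,P)\to0$.

**(c) ⇒ (d).** Let the maps $\theta_k(P)=P^{m_k}\varphi_k$ generate $\tau$. Let $I_z$ be the set of $k\le z$ with $m_k\le\sqrt z$. For $k\in I_z$, average $\varphi_k$ over $\lfloor\sqrt z\rfloor$ disjoint blocks of observations. Round the result down to a multiple of $1/z$, and call it $\hat\theta_{k,z}$. Put
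$$B_z=\{Q\in\mathcal P:|\theta_k(Q)-\hat\theta_{k,z}|\le2z^{-1/8}\text{ for all }k\in I_z\}.$$
By Hoeffding's inequality, the true law $P$ satisfies
$$\Pr(P\notin B_z)\le2z\exp\big(-2\lfloor\sqrt z\rfloor z^{-1/4}\big),$$
which is summable. Thus, almost surely, $B_z$ eventually contains $P$. It is then also eventually contained in any given $\tau$-neighborhood of $P$.

Let $l_z$ be the first index with $E_{l_z}\cap B_z\ne\emptyset$. Choose $\tilde P_z$ in this intersection, and let $\hat r_z$ be its $\mathfrak d$-diameter. If $B_z$ is empty, use fixed default values. For each $z$ there are only finitely many possible sets $B_z$, so these choices are measurable and take finitely many values.

Let $l$ be the first index with $P\in E_l$. The closed set $E_1\cup\dots\cup E_{l-1}$ does not contain $P$, so eventually $l_z=l$. From then on, $\mathfrak d(\tilde P_z,P)\le\hat r_z$ whenever $P\in B_z$. Since $\tau$ is pseudometrizable, (c) says that the identity map from $(E_l,\tau)$ to $(E_l,\mathfrak d)$ is continuous. Its continuity at $P$ gives $\hat r_z\to0$. □

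#### Proof of Corollary 1

**Sufficiency in (i).** By Theorem 1, it is enough to show that $\mathcal F$ is $P$-GC for every $P\ll\lambda$. Let $\rho_N(P)=N\,\mathbb E_P\hat R_N$. By (9), being $P$-GC is equivalent to $\rho_N(P)=o(N)$. By Jensen's inequality, deleting terms from a Rademacher sum cannot increase its expected supremum.

Given $\eta\in(0,1)$, truncate the density to write $P=(1-t)P'+tP''$, where $t\le\eta$ and $P'\le K\lambda$ for an integer $K$. Then $\rho_N(P)\le\rho_N(P')+\eta N$.

The law $\lambda$ is a mixture giving weight $1/K$ to $P'$. A sample of size $2KN$ from $\lambda$ contains at least $N$ draws from this component with probability tending to one. Hence
$$\rho_N(P')\le(1+o(1))\,\rho_{2KN}(\lambda)=o(N).$$
Letting $\eta\to0$ proves the claim.

**Sufficiency in (ii).** Let $\tau$ be generated by the indicators of a countable algebra that generates the Borel sets. Put $E_l=\{P:\|dP/d\lambda\|_2\le l\}$. Simple functions $u$ over this algebra are dense in $L^2(\lambda)$, and each map $P\mapsto Pu$ is $\tau$-continuous. Since $E_l$ is defined by the inequalities $Pu\le l\|u\|_2$, it is $\tau$-closed.

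For $P,Q\in E_l$,
$$|Pf-Qf|\le|Pu-Qu|+2l\|f-u\|_2.$$
By total boundedness, finitely many such $u$ approximate all of $\mathcal F$ to any given accuracy. Condition (c) of Theorem 3 follows.

**A common step for necessity.** Both models are convex and $\mathfrak d$-separable. If the model is learnable, condition (c) of Theorem 3 therefore holds. When $\mathfrak d$ vanishes on the model, that condition is trivially true.

The first model is complete in the $L^1$ distance between densities, and the second is complete in the $L^2$ distance. Every $\theta_k$ is continuous in these distances. By Baire's theorem, some $E_l$ contains a relative ball around a law $P_0$.

For sufficiently small $t>0$, this $E_l$ contains
$$TQ=(1-t)P_0+tQ$$
for every $Q\ll\lambda$ in case (i), and for every $Q\le2\lambda$ in case (ii). Note that $\mathfrak d(TQ,T\lambda)=t\,\mathfrak d(Q,\lambda)$. For a sequence of such laws we conclude that
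$$\theta_k(TQ_N)\to\theta_k(T\lambda)\ \text{ for all }k\quad\Longrightarrow\quad\mathfrak d(Q_N,\lambda)\to0.\tag{11}$$

**Necessity in (i).** Take increasing finite partitions that generate the Borel sets, and let $A_m(x)$ be the cell of $x$ in the $m$-th partition. For i.i.d. draws $X_k$ from $\lambda$, put
$$Q_{N,m}=\frac1N\sum_{k\le N}\lambda\big(\cdot\mid A_m(X_k)\big)\ll\lambda.$$
By martingale convergence and countability of $\mathcal F$, almost surely $Q_{N,m}f\to\hat\lambda_Nf$ for all $f\in\mathcal F$ as $m\to\infty$. By Fatou's lemma, we can choose $m_N$ so that $Q_N=Q_{N,m_N}$ satisfies
$$\mathbb E\,\mathfrak d(Q_N,\lambda)\ge\kappa(\lambda)-1/N.$$

Apply (5) to $\varphi_k$ and to $\varphi_k\otimes\varphi_k$. The first two moments of $\theta_k(TQ_N)$ converge to $\theta_k(T\lambda)$ and its square. Thus $\theta_k(TQ_N)\to\theta_k(T\lambda)$ in probability for every $k$.

Along a subsequence, all these convergences hold almost surely. By (11) and dominated convergence, $\mathbb E\,\mathfrak d(Q_N,\lambda)\to0$ along that subsequence. Hence $\kappa(\lambda)=0$.

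**Necessity in (ii).** If $\mathcal F$ is not totally bounded, it contains an $\eta$-separated sequence $(f_N)$ in $L^2(\lambda)$ for some $\eta>0$. Passing to a subsequence, we may assume that it converges weakly. Then $u_N=f_{2N}-f_{2N+1}$ tends weakly to zero, while $\|u_N\|_2\ge\eta$.

Let $Q_N$ have density $1+(u_N-\lambda u_N)/2\in[0,2]$. The densities of $TQ_N$ are bounded in $L^2$ and converge weakly to the density of $T\lambda$. The same holds for their tensor powers, as one checks on product functions. So the hypothesis of (11) holds. However,
$$2\,\mathfrak d(Q_N,\lambda)\ge(Q_N-\lambda)u_N=\tfrac12\big(\|u_N\|_2^2-(\lambda u_N)^2\big),$$
and the lower limit of the right side is at least $\eta^2/2$. This contradicts (11). □

### A3. A Dominance Order without a Consistent Approximator

On $C=\{0,1\}^{\mathbb N}$, put $x\precsim y$ if $x_k\le y_k$ for all but finitely many $k$. Compare $\Lambda_S$ with $\Lambda_\emptyset$ by first-order stochastic dominance for this preorder.

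If $S$ is finite, the two laws are equivalent, because increasing functions are unchanged when finitely many coordinates change.

If $S=\{k_1<k_2<\cdots\}$ is infinite, a coordinatewise coupling shows that $\Lambda_S$ dominates $\Lambda_\emptyset$. The dominance is strict, because the upper set
$$\Big\{x:\liminf_{m\to\infty}\frac1m\sum_{l\le m}x_{k_l}>\frac12\Big\}$$
has probability one under $\Lambda_S$ and zero under $\Lambda_\emptyset$.

The act with law $\Lambda_\emptyset$ is thus discarded exactly when $S$ is infinite. By Lemma 3, no ECF is weakly consistent.
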